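# CONVERGENCE OF THE REGULARIZED NEWTON DYNAMIC: AN EXACT CRITERION FOR UNIFORMLY EXPONENTIALLY DECAYING REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the system $v\in T(x)$, $\lambda(t)\dot x+\dot v+v=0$, where $T$ is a maximal monotone operator with a zero in a Hilbert space, and $\lambda$ is positive and locally absolutely continuous. Attouch and Svaiter proved weak convergence of its trajectories when $\lambda$ is bounded and $\liminf\dot\lambda/\lambda>-1$. We prove it, with a rate for $v$, under three weaker conditions: $e^{-t}/\lambda(t)$ is nonincreasing up to a constant factor; its rises, tested against functions of finite quadratic variation, are square summable; and $\int_0^\infty\lambda^{-2}=\infty$. The last condition is necessary if convergence is to hold for every operator. When $\lambda$ decays at a uniform exponential rate, so are the first two: if either fails, some operator on $\ell^2$ with a zero has an unbounded trajectory. In the same class of parameters, strong convergence holds for every operator exactly when these two conditions hold and $e^t\lambda(t)$ is bounded.

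**2020 Mathematics Subject Classification:** 34G25, 47H05, 47J35, 49M15, 90C25.

**Keywords:** Maximal monotone operators, regularized Newton dynamic, Levenberg-Marquardt parameter, Lyapunov analysis, quadratic variation, weak and strong convergence.

## 1 Introduction

Throughout, $T:H\rightrightarrows H$ is a maximal monotone operator on a real Hilbert space $H$, and we look for a point of $T^{-1}(0)$. For smooth $T$, the Levenberg-Marquardt method with vanishing step size leads to the equation $(\lambda(t)I+T'(x))\dot x+T(x)=0$. Attouch and Svaiter [5] showed that this equation is well posed for arbitrary $T$ when written as

$$v(t)\in T(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0. \tag{1}$$

Their main convergence result [5, Theorem 4.4] states that $v(t)\to0$ and $x(t)$ converges weakly to a zero of $T$, provided that a zero exists and

$$\sup_t\lambda(t)<\infty,\qquad \liminf_{t\to\infty}\dot\lambda(t)/\lambda(t)>-1. \tag{2}$$

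Under the borderline condition $-\lambda\le\dot\lambda\le0$, they show that $x$ is bounded and that its weak cluster points are zeros, but not that it converges. For $\lambda(t)=\lambda_0e^{-t}$, an explicit formula gives strong convergence.

We say that $\lambda$ *guarantees weak (strong) convergence* if, for every $H$ and every $T$ with a zero, each trajectory $x$ of (1) converges weakly (strongly) to a zero. Our aim is to identify these parameters. Set

$$w(t)=e^tv(t),\qquad \nu(t)=e^{-t}/\lambda(t).$$

The differential equation in (1) becomes

$$\dot x(t)+\nu(t)\dot w(t)=0, \tag{3}$$

and $\dot\lambda\ge-\lambda$ becomes $\dot\nu\le0$. We replace this pointwise inequality by two conditions, (H1) and (H2), stated in section 2. The first says that $\nu$ is nonincreasing up to a constant factor. The second bounds $\int f\dot\nu$ from above for nonnegative test functions $f$.

We prove that (H1), (H2) and $\int_0^\infty\lambda^{-2}=\infty$ guarantee weak convergence. Now suppose that $\lambda$ decays at a uniform exponential rate, which is the regime closest to Newton's method: for some $B\ge1$ and $\alpha\in(0,1)$,

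$$\lambda(t)\le Be^{-\alpha(t-s)}\lambda(s)\qquad(0\le s\le t). \tag{E}$$

We show that exactly one of the following then occurs.

1. (H1) and (H2) hold and $e^t\lambda(t)$ is bounded. Strong convergence is guaranteed.
2. (H1) and (H2) hold and $e^t\lambda(t)$ is unbounded. Weak convergence is guaranteed, and strong convergence is not.
3. (H1) or (H2) fails. Some operator with a zero has an unbounded trajectory.

The size of $\lambda$ alone does not decide convergence. For instance, $e^{-t}/(2+(1+t)^{-p}\sin t)$ with $p>0$ guarantees it if and only if $p>1/2$. We do not claim that (H1) and (H2) are necessary without (E), in finite dimension, or for subdifferentials.

Section 2 introduces the assumptions. Section 3 bounds the quadratic variation of trajectories, and section 4 uses this bound to prove convergence. Section 5 establishes the converse under (E). Section 6 treats explicit families of parameters.

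System (1) has been studied with parameters of bounded variation and with closed-loop parameters in [4], see also [3]. It has been extended to sums of operators and to penalized convex problems in [1, 8]. Closest to our subject, Attouch and Baillon [2] adapt the example of [6] to produce a trajectory that does not converge strongly, and they prove strong convergence under particular assumptions on $T$ or $\lambda$. Our example of this kind applies to every $\lambda$ in case 2. Bolte and Pauwels [7] give a bounded nonconvergent trajectory of the unregularized Newton flow.

Several ingredients come from earlier work. The Lyapunov function is taken from [5]. The condition $\int\lambda^{-2}=\infty$ and the associated rate parallel those of Brézis and Lions [9] for the proximal algorithm. Quadratic variation goes back to Wiener [17], and norms dual to it are studied in [10]. Slow drift through infinitely many directions is the mechanism of the examples in [6, 11]. Constructing examples by prescribing a monotone set and extending it is familiar from performance estimation [16].

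## 2 Strong solutions and assumptions on $\lambda$

### 2.1 Strong solutions

We always assume that $\lambda:[0,\infty)\to(0,\infty)$ is locally absolutely continuous. A *trajectory* is a locally absolutely continuous pair $(x,v)$ that satisfies the inclusion in (1) everywhere and the equation almost everywhere. By [5, Theorem 2.4], each point of the graph of $T$ is the initial value of exactly one trajectory on $[0,\infty)$. Uniqueness also holds on bounded intervals, since the same theorem lets us continue a solution.

We write $\int\nu\,df$ for $\int\nu\dot f\,dt$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 A seminorm

For a Lipschitz map $f$ from a compact interval $I$ to a Hilbert space, put

$$[f]_I^2=\int_I\|\dot f\|^2dt+\sup\sum_i\|f(u_i)-f(u_{i-1})\|^2,$$

where the supremum is over finite increasing sequences in $I$. This seminorm dominates the oscillation of $f$ and has the following properties.

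- **(S1)** $[f]_I^2\le(1+|I|)\int_I\|\dot f\|^2$.
- **(S2)** For adjacent intervals, $[f]_I^2+[f]_J^2\le[f]_{I\cup J}^2\le([f]_I+[f]_J)^2$.
- **(S3)** $[\Phi\circ f]\le \operatorname{Lip}(\Phi)[f]$, and $[fg]\le\sup\|f\|\,[g]+\sup\|g\|\,[f]$ for any bilinear product of norm at most one.
- **(S4)** If $f$ is real, $0\le\dot f\le1$, and $f$ increases by $\Delta$ on $I$, then $[f]_I^2\le(1+\Delta)\Delta$.
- **(S5)** If $f$ is real, $|\dot f|\le1$ and $[f]_{[s_0,s_1]}\le1$, then $\omega(t)=[f]^2_{[s_0,t]}$ satisfies $[f]^2_{[s,t]}\le\omega(t)-\omega(s)\le3(t-s)$ for $s_0\le s\le t\le s_1$.

Only the last inequality needs comment. Split the increment that straddles $s$ as $a+b$, with $a$ the part before $s$, and use $(a+b)^2\le a^2+2|a+b||b|$. All increments have modulus at most one, so the supremum grows by at most $2(t-s)$. The integral grows by at most $t-s$.

### 2.3 The assumptions

**Definition 2.1.** *A test function on an interval $I\subset[0,\infty)$ is a Lipschitz function $f:\mathbb R\to[0,\infty)$ that vanishes outside a compact interval $I'\subset I$ and satisfies $|\dot f|\le1$ and $[f]_{I'}\le1$. We set*

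$$\eta(I)=\sup\Big\{\int_I f\dot\nu\,dt:\ f\text{ is a test function on }I\Big\}.$$

Thus $\eta(I)=0$ exactly when $\nu$ is nonincreasing on $I$. Define

$$t_0=0,\qquad t_{k+1}=\inf\{t\ge t_k+1:\ \nu(t)\le\nu(t_k)/2\},$$

$$\nu_k=\nu(t_k),\qquad I_k=[t_k,t_{k+1}+1],\qquad \eta_k=\eta(I_k)/\nu_k.$$

If $t_{k+1}=\infty$, we put $I_k=[t_k,\infty)$ and stop. This happens for some $k$ if and only if $\inf\nu>0$, that is, if and only if $e^t\lambda(t)$ is bounded. When $t_{k+1}$ is finite, $\nu_{k+1}\le\nu_k/2$, with equality if $t_{k+1}>t_k+1$.

Our assumptions are:

- **(H1)** there is $A\ge1$ such that $\nu(t)\le A\nu(s)$ whenever $0\le s\le t$;
- **(H2)** $\sum_k\eta_k^2<\infty$;
- **(H3)** $\int_0^\infty\lambda(t)^{-2}dt=\infty$.

Let $f_i$ be finitely many test functions on subintervals $J_i$ of $I$ with disjoint interiors. If $c_i\ge0$ and $\sum c_i^2\le1/2$, then $\sum c_if_i$ is a test function, because each of its increments involves at most two of the $f_i$. Hence

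$$\sum_i\eta(J_i)^2\le2\eta(I)^2. \tag{4}$$

Since test functions have compact support, (4) shows that

$$\text{(H2) and }\inf\nu>0\quad\Longrightarrow\quad\lim_{s\to\infty}\eta([s,\infty))=0. \tag{5}$$

**Lemma 2.2.** *Let $1\le s<t$ and $0<\epsilon\le1$. Suppose that $\nu\le\bar\nu$ on $[s-1,t+1]$ and $\eta([s-1,t+1])\le\epsilon^2\bar\nu$. Then, with an absolute constant $C$, every Lipschitz $f:[s,t]\to[0,\infty)$ satisfies*

$$\int_s^t\nu\,df\ge f(t)\int_t^{t+1}\nu-C\bar\nu\big(f(s)+\epsilon[f]_{[s,t]}\big), \tag{6}$$

*and every Lipschitz $f:[s,t]\to H$ satisfies*

$$\Big\|\int_s^t\nu\,df\Big\|\le C\bar\nu[f]_{[s,t]}. \tag{7}$$

*Proof.* Put $a=[f]_{[s,t]}$ and $Z=\{|\dot f|>a/\epsilon\}$, so that $\int_Z|\dot f|\le\epsilon a$. The function

$$f_1(u)=f(u)+\epsilon a-\int_{Z\cap[s,u]}\dot f$$

satisfies $f_1\ge f$. Extend it affinely so that it vanishes at $s-1$ and $t+1$. Its seminorm and its Lipschitz constant are at most $C(f(s)+a/\epsilon)$. Integration by parts and the definition of $\eta$ give

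$$-f_1(s)\int_{s-1}^s\nu-\int_s^t\nu\,df+\int_Z\nu\dot f+f_1(t)\int_t^{t+1}\nu=\int f_1\dot\nu\le C\epsilon^2\bar\nu\,(f(s)+a/\epsilon).$$

This yields (6). For (7), apply (6) to $[f]_{[s,t]}+\langle f-f(s),y\rangle$ for each unit vector $y$. $\square$

## 3 Properties of trajectories

Fix a trajectory and put $q=\frac12\|w\|^2$. The first item below restates [5, Proposition 3.1] in our variables. The second uses monotonicity between distant times.

**Proposition 3.1.** *The following hold.*

*i) $\|\dot w\|^2\le\dot q$ almost everywhere. Hence $\|\dot w\|\le\|w\|$, the maps $x,w$ are locally Lipschitz, $\|w\|$ is nondecreasing, and $\|v\|$ is nonincreasing.*

*ii) If $s<t$, $\nu\le\bar\nu$ on $[s,t]$, and $g=\frac12\|w-w(s)\|^2$, then*

$$\int_s^t\nu\,dg\le2\bar\nu\,(q(t)-q(s)). \tag{8}$$

*Proof.* Passing to the limit in difference quotients, monotonicity gives $0\le\langle\dot x,\dot v\rangle=\nu e^{-t}\langle\dot w,w-\dot w\rangle$. This proves i).

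For ii), put $\theta=e^{s-t}$. By monotonicity and (3),

$$0\le\langle x(s)-x(t),w(s)-\theta w(t)\rangle=\int_s^t\nu\langle\dot w,w(s)-\theta w(t)\rangle.$$

Insert the identity $w(s)-\theta w(t)=(1-\theta)w-(w-w(s))-\theta(w(t)-w)$ to get

$$\int_s^t\nu\,dg\le(1-\theta)\int_s^t\nu\,dq+\theta\bar\nu\Big(\int_s^t\|\dot w\|\Big)^2.$$

By i), the last square is at most $(t-s)(q(t)-q(s))$. Since $\theta(t-s)\le1$, (8) follows. $\square$

**Proposition 3.2.** *For each $Q\ge1$ there are $\epsilon_0\in(0,1]$ and $C$ with the following property. Let $\nu\le\bar\nu$ on $I=[s_0,s_1]$. Suppose either that $|I|\le2$, or that $\nu\ge\bar\nu/Q$ on $I$ and $\eta(I)\le\epsilon_0^2\bar\nu$. Then*

$$[w]_I^2+\bar\nu^{-2}[x]_I^2\le C\,(q(s_1)-q(s_0)). \tag{9}$$

*Proof.* If $|I|\le2$, use (S1), (3) and Proposition 3.1 i). Otherwise, by this case and (S2), it suffices to treat $I'=[s_0+1,s_1-1]$.

For $[s,t]\subset I'$, the function $g$ of (8) satisfies $g(s)=0$ and $[g]_{[s,t]}\le[w]^2_{[s,t]}$. By (6) and (8),

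$$\frac1{2Q}\|w(t)-w(s)\|^2\le2(q(t)-q(s))+C\epsilon_0[w]_{[s,t]}^2,$$

with $C$ absolute. Sum over a subdivision of $I'$ using (S2), take the supremum, and add $\int_{I'}\|\dot w\|^2$. We obtain

$$[w]_{I'}^2\le(4Q+1)(q(s_1)-q(s_0))+2CQ\epsilon_0[w]_{I'}^2.$$

Since $[w]_{I'}$ is finite, the last term can be absorbed when $\epsilon_0$ is small. By (7), $\|x(t)-x(s)\|\le C\bar\nu[w]_{[s,t]}$. Squaring and summing in the same way bounds $[x]_{I'}$. $\square$

## 4 Asymptotic convergence analysis

Given $\hat x\in T^{-1}(0)$, put

$$p=\langle x-\hat x,w\rangle\ge0,\qquad u=\tfrac12\|x-\hat x\|^2+\nu p.$$

The function $u$ is one of the Lyapunov functions of [5]. By (3),

$$\dot u+\nu^2\dot q=p\,\dot\nu. \tag{10}$$

We shall control the right-hand side by using $p$ itself as a test function.

We need two classical facts. First, the graph of $T$ is sequentially closed for the weak $\times$ strong topology. Second, by Opial's lemma [14], $x(t)$ converges weakly to a point of a nonempty set $S$ if $\|x(t)-\hat x\|$ converges for each $\hat x\in S$ and all weak sequential cluster points of $x$ lie in $S$.

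**Theorem 4.1.** *Suppose that $T^{-1}(0)\ne\emptyset$ and that (H1), (H2), (H3) hold. Then, for every trajectory of (1), $v(t)\to0$ and $x(t)$ converges weakly to a zero of $T$. Moreover:*

*i) if $e^t\lambda(t)$ is unbounded, then $\|v(t)\|=o\big((\int_0^t\lambda^{-2})^{-1/2}\big)$;*

*ii) if $e^t\lambda(t)$ is bounded, then $x(t)$ converges strongly and $\|v(t)\|=O(e^{-t})$.*

*Proof.* **i)** Here all the $t_k$ are finite. Put

$$W_k=\|w(t_{k+1}+1)\|,\qquad \varepsilon_k=\nu_kW_k,\qquad X_k=\max_{I_k}\|x-\hat x\|,\qquad U_k=\int_{t_k}^{t_k+1}u.$$

a) *An estimate on $I_k$.* We have $\nu\le A\nu_k$ on $I_k$. Either $|I_k|=2$, or $\nu\ge\nu_{k+1}/A=\nu_k/(2A)$ on $[t_k,t_{k+1}]$. Since $\eta_k\to0$, Proposition 3.2 and (S2) give, for large $k$,

$$[w]_{I_k}\le CW_k,\qquad [x]_{I_k}\le C\varepsilon_k,\qquad X_k\le\sqrt{2U_k}+C\varepsilon_k. \tag{11}$$

Let $\chi_k$ be the trapezoidal function supported in $I_k$ and equal to one on $[t_k+1,t_{k+1}]$. By (11), (S3) and $\|\dot w\|\le\|w\|$, both the seminorm and the Lipschitz constant of $\chi_kp$ are at most $CW_k(X_k+\varepsilon_k)$. Multiplying (10) by $\chi_k$ and integrating, we get

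$$U_{k+1}-U_k+\int\chi_k\nu^2dq\le C\eta_k\varepsilon_k\big(\sqrt{U_k}+\varepsilon_k\big). \tag{12}$$

b) *Summation.* If $t_{k+1}=t_k+1$, then $\varepsilon_k\le e^2\nu_k\|w(t_k)\|$. Otherwise $\varepsilon_k\le2e\,\nu_{k+1}\|w(t_{k+1})\|$. Also, by (H1), $\sum_{t_k\ge t}\nu_k^2\le\frac43A^2\nu(t)^2$. Writing $q(t_k)=q(0)+\int_0^{t_k}dq$, we deduce

$$\sum_{k<N}\varepsilon_k^2\le C\sum_{k\le N}\nu_k^2q(t_k)\le C+C\int_0^{t_N}\nu^2dq. \tag{13}$$

Sum (12) over $k_0\le k<N$. The corresponding $\chi_k$ add up to one on $[t_{k_0}+1,t_N]$. For $k_0$ large, (13) and Young's inequality give

$$U_N+c\sum_{k_0\le k<N}\varepsilon_k^2\le C+C\sum_{k_0\le k<N}\eta_k^2U_k.$$

By (H2) and the discrete Gronwall lemma, $(U_k)$ is bounded and $\sum\varepsilon_k^2<\infty$. The right-hand side of (12) is therefore summable. Hence $(U_k)$ converges and $D=\int_0^\infty\nu^2dq$ is finite.

On $I_k$ we have $\nu p\le A\varepsilon_kX_k\to0$, and the oscillation of $x$ tends to zero by (11). Thus $\frac12\|x(t)-\hat x\|^2\to\lim U_k$. We also have $\nu^2q\to0$.

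c) *The residual.* Let $\sigma(t)=\min_{[0,t]}\nu$, so that $\sigma\le\nu\le A\sigma$. Integration by parts gives $\int_0^\infty q\,d(-\sigma^2)\le\sigma(0)^2q(0)+D$, and also

$$\|v(t)\|^2\int_0^t\sigma^2e^{2s}ds\le\sigma(t)^2q(t)+\int_0^t\tfrac12e^{2s}\|v(t)\|^2\,d(-\sigma^2)(s). \tag{14}$$

The last integrand is at most $q(s)$, because $\|v\|$ is nonincreasing. So the right-hand side of (14) is bounded. The left-hand side is at least $A^{-2}\|v(t)\|^2\int_0^t\lambda^{-2}$, and (H3) gives $v(t)\to0$. By dominated convergence, the right-hand side of (14) then tends to zero, which is the stated rate.

All weak cluster points of $x$ are consequently zeros of $T$. Since $\hat x$ was arbitrary, Opial's lemma applies.

**ii)** Now $\nu$ lies between two positive constants. Let $\epsilon>0$ be small. By (5), we can fix $s$ so large that Lemma 2.2, with this $\epsilon$, and Proposition 3.2 apply on all compact subintervals of $[s,\infty)$. From (9) and (S3),

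$$[p]_{[s,t]}\le C\big(\|x(s)-\hat x\|^2+q(t)\big),$$

where $C$ does not depend on $\epsilon,s,t$. Equation (10) reads $\frac{d}{dt}\frac12\|x-\hat x\|^2+\nu^2\dot q=-\nu\dot p$. Integrating and using (6), we find

$$(\inf\nu)^2\,(q(t)-q(s))\le C\|x(s)-\hat x\|^2+Cp(s)+C\epsilon\,q(t).$$

For $\epsilon$ small enough, this shows that the nondecreasing function $q$ is bounded. Hence $\|v(t)\|=O(e^{-t})$. By (9), $\|x(t')-x(t)\|^2\le C(q(t')-q(t))$ for $s\le t\le t'$. So $x$ converges strongly, and its limit is a zero of $T$. $\square$

**Proposition 4.2.** *If $\lambda$ guarantees weak convergence, then (H3) holds.*

*Proof.* As in [5, section 8.3], take a rotation: $H=\mathbb C$ and $Tx=i\omega x$, with $\omega>0$. Then $\dot x=-i\omega x/(\lambda+i\omega)$, and

$$|x(t)|=|x(0)|\exp\Big(-\int_0^t\frac{\omega^2}{\lambda^2+\omega^2}\Big)\ge|x(0)|\exp\Big(-\omega^2\int_0^t\lambda^{-2}\Big).$$

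If (H3) fails and $x(0)\neq0$, the trajectory stays away from the only zero of $T$. $\square$

For a given $t$, the choice $\omega=(\int_0^t\lambda^{-2})^{-1/2}$ yields $|v(t)|\ge\omega|x(0)|/e$. So the order of the rate in Theorem 4.1 cannot be improved uniformly in $T$.

## 5 The case of uniform exponential decay

In this section we assume (E), which implies (H3). In terms of $\nu$, it reads

$$\nu(s)\le Be^{(1-\alpha)(t-s)}\nu(t)\qquad(s\le t). \tag{15}$$

In sections 5.1 to 5.3 we also assume:

- **(Bd)** for every maximal monotone operator on $\ell^2$ with a zero, $x$ is bounded along every trajectory.

Our main task is to deduce (H1) and (H2) from (Bd).

### 5.1 Monotone arcs

A *monotone arc* is a locally Lipschitz solution $(x,w)$ of (3), defined on $[0,b]$ or $[0,\infty)$ with values in a separable Hilbert space, such that $\langle x(t),w(t)\rangle\ge0$ for all $t$ and

$$\langle x(s)-x(t),\,w(s)-e^{s-t}w(t)\rangle\ge0\qquad(s<t). \tag{16}$$

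The points $(x(t),e^{-t}w(t))$ and $(0,0)$ then form a monotone set. By Zorn's lemma it has a maximal monotone extension $T$. We have $0\in T(0)$, and $(x,e^{-t}w)$ solves (1) for this operator. Positive multiples of monotone arcs are monotone arcs.

**Lemma 5.1.** *There is $M$ such that every monotone arc satisfies $\|x(t)\|\le M(\|x(0)\|+\|w(0)\|)$ for all $t$.*

*Proof.* Otherwise, after scaling, there are arcs with $\|x_j(0)\|+\|w_j(0)\|\le2^{-j}$ and $\sup\|x_j\|\ge j$. Let $T_j$ be associated operators, acting on spaces $H_j$. Their resolvents are nonexpansive and vanish at $0$. So the monotone operator $T=\bigoplus T_j$ on $\bigoplus H_j\cong\ell^2$ has $I+T$ onto, and it is maximal by Minty's theorem [13]. By uniqueness, the components of its trajectory issued from $((x_j(0))_j,(w_j(0))_j)$ extend the given arcs. This contradicts (Bd). $\square$

The next lemma is our tool for checking (16).

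**Lemma 5.2.** *Let $(x,w)$ solve (3), with $w=Rn$, where $R>0$ and $n$ are locally Lipschitz, $\|n\|=1$, and $0\le\dot R\le\gamma R$ for some $\gamma<1$. Fix $s<t$ and put $G_u=\frac12R\|n-n(u)\|^2$ for $u\in\{s,t\}$.*

*i) Inequality (16) holds if*

$$\Big|\int_s^t\nu\,dG_u\Big|\le\frac{1-\gamma}4\min(1,t-s)\int_s^t\nu\,dR\qquad(u=s,t). \tag{17}$$

*ii) If $d=\max_{[s,t]}\|n-n(u)\|$ and $I\subset[s,t]$, then $[G_u]_I\le(\max_IR)(d[n]_I+d^2)$.*

*iii) Let $Q,K\ge1$ and $\sigma>0$. Suppose that $\sigma/Q\le\nu\le Q\sigma$ on $[s,t]$, that $R(t)\le QR(s)$, and that $|\int_s^t\nu\,df|\le K\sigma[f]_{[s,t]}$ for all real Lipschitz $f$. There is $c=c(Q,\gamma)>0$ such that (17) holds whenever*

$$K[n]_{[s,t]}^2\le c\log(R(t)/R(s)).$$

*Proof.* i) Put $\ell=\int_s^t\nu\,dR$ and $\theta=e^{s-t}$. Since $\langle w,n(u)\rangle=R-G_u$,

$$\langle x(s)-x(t),n(u)\rangle=\ell-\int_s^t\nu\,dG_u. \tag{18}$$

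So the left-hand side of (16) equals

$$(R(s)-\theta R(t))\,\ell-R(s)\int_s^t\nu\,dG_s+\theta R(t)\int_s^t\nu\,dG_t.$$

Now use $\theta R(t)\le e^{-(1-\gamma)(t-s)}R(s)$ and $1-e^{-(1-\gamma)(t-s)}\ge\frac{1-\gamma}2\min(1,t-s)$.

ii) Since $\dot R^2\le R\dot R$, we have $[R]_I\le2\max_IR$. Apply (S3).

iii) We have $\ell\ge Q^{-1}\sigma R(s)\log(R(t)/R(s))$. If $t-s\ge1$, item ii) bounds the left-hand side of (17) by $2K\sigma R(t)[n]^2_{[s,t]}$. If $t-s\le1$, we use instead

$$\int_s^t|\dot G_u|\le\tfrac32R(t)\Big(\int_s^t\|\dot n\|\Big)^2\le\tfrac32R(t)(t-s)[n]^2_{[s,t]}.$$

In both cases (17) follows for small $c$. $\square$

### 5.2 Planar arcs

From now on, $\gamma=1-\alpha/2$. Given $s_0\ge0$, put $R^0(t)=e^{-\gamma(s_0-t)^+}/\nu(s_0)$. By (15),

$$R^0(0)\le B/\nu(0),\qquad\int_0^\infty\nu\,dR^0\le2B/\alpha. \tag{19}$$

**Lemma 5.3.** *(H1) holds.*

*Proof.* Let $s_0\le s_1$ and $N\ge1$. On $[0,s_1+1]$ define

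$$y=\frac{R^0e^{(t-s_1)^+}}N,\quad Y(t)=\int_0^t\nu\,dy,\quad w=(R^0,y),\quad x=\Big(1+\frac{2B}\alpha-\int_0^t\nu\,dR^0,\ -Y\Big).$$

All coordinates of $x$ and of $e^{-t}w$ are nonincreasing, so (16) holds. Moreover $\langle x,w\rangle\ge R^0(1-eY/N)$. Thus $(x,w)$ is a monotone arc as long as $Y\le N/e$.

By (19), its initial data are bounded independently of $s_0,s_1,N$. By Lemma 5.1, we can fix $N$, independent of $s_0,s_1$, so that $Y$ never reaches $N/e$. On the other hand, (15) gives $Y(s_1+1)\ge\nu(s_1)/(BN\nu(s_0))$. Hence $\nu(s_1)\le BN^2\nu(s_0)$. $\square$

**Lemma 5.4.** *For each $Q\ge3$ there is $K_Q$ with the following property. If $\nu(s_0)/Q\le\nu\le Q\nu(s_0)$ on $I=[s_0,s_1]$, then*

$$\Big\|\int_s^t\nu\,df\Big\|\le K_Q\,\nu(s_0)[f]_{[s,t]} \tag{20}$$

*for all $[s,t]\subset I$ and all Lipschitz $f$ with values in a Hilbert space.*

*Proof.* Put $\sigma=\nu(s_0)$. Let $K$ be the best constant in (20) for real $f$ and $[s,t]=I$. It is finite because $I$ is bounded. Extending by constants and taking scalar products, we see that $K$ also serves for subintervals and for vector-valued $f$. We must bound $K$ independently of $I$, and may assume $K\ge4Q$.

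Choose a real $f$ with $f(s_0)=0$, $[f]_I\le1$ and $\int_I\nu\,df\ge K\sigma/2$. The function $\dot f\,1_{\{|\dot f|>1\}}$ has $L^1$ and $L^2$ norms at most one. Subtracting its primitive from $f$ and dividing by $3$, we may assume

$$f(s_0)=0,\qquad[f]_I\le1,\qquad|\dot f|\le1,\qquad\int_I\nu\,df\ge K\sigma/12.$$

Take $\omega$ as in (S5), and extend $f$ and $\omega$ by zero to $[0,s_0]$. For $0<\delta\le1/2$, define on $[0,s_1]$

$$R=R^0e^{\gamma\omega/3},\qquad h=\delta K^{-1/2}fe^{-\gamma\omega/3},\qquad n=(\sqrt{1-h^2},\,h),\qquad w=Rn.$$

Then $0\le\dot R\le\gamma R$. By (S3)–(S5),

$$K[n]^2_{[s,t]}\le C\delta^2\log(R(t)/R(s))\qquad([s,t]\subset I).$$

By Lemma 5.2 iii), (17) holds for pairs in $I$ if $\delta$ is small in terms of $Q$ and $\gamma$.

On $[0,s_0]$ the vector $n$ is constant, so (17) is trivial for pairs in that interval. If $s<s_0<t$, the contribution of $[s_0,t]$ to (17) has just been estimated. On $[s,s_0]$ we have $G_s=0$, and $G_t$ is $R$ times the constant

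$$\tfrac12\|n(t)-n(s_0)\|^2\le C\delta^2\min(1,t-s).$$

So, for a fixed small $\delta=\delta(Q,\gamma)$, (17) holds for all pairs.

By (19), $\int_0^{s_1}\nu\,dR\le C_1:=2B/\alpha+2Q$. Take $x(0)=(4C_1,0)$ and define $x$ by (3). By (17) and (18),

$$\langle x(t),n(t)\rangle\ge\langle x(0),n(t)\rangle-2C_1\ge0.$$

Thus $(x,w)$ is a monotone arc whose initial data are bounded independently of $I$. The second coordinate of $x(s_1)$ is $-\delta K^{-1/2}\sigma^{-1}\int_I\nu\,df$, which has modulus at least $\delta\sqrt K/12$. Lemma 5.1 now bounds $K$. $\square$

### 5.3 Arcs in infinite dimension

Suppose now that all the $t_k$ are finite. We construct an arc that turns slowly around the origin, always into new directions, while the rises of $\nu$ push it outward.

By (15), $2\le\nu_k/\nu_{k+1}\le eB$. Fix an integer $m\ge3$ with $\alpha m\ge2\log(2B)$, and an integer $0\le k_0<m$. Put

$$b_0=0,\qquad b_j=t_{k_0+mj}\ \ (j\ge1),\qquad J_j=[b_j,b_{j+1}],\qquad\sigma_j=\nu(b_j).$$

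Then $|J_j|\ge m$, and $I_{k_0+mj}\subset J_j$ for $j\ge1$. Moreover

$$8\le\frac{\sigma_j}{\sigma_{j+1}}\le\min\Big((eB)^{2m},\ \tfrac12e^{\gamma|J_j|}\Big),\qquad \frac{\sigma_{j+1}}A\le\nu\le A\sigma_j\ \text{ on }J_j. \tag{21}$$

By Lemma 5.4, there is a single constant $K\ge1$ such that

$$\Big\|\int_s^t\nu\,df\Big\|\le K\sigma_j[f]_{[s,t]}\qquad([s,t]\subset J_j\cup J_{j+1}). \tag{22}$$

**Proposition 5.5.** *There are $\delta,\kappa_0,C_*>0$ with the following property. For $j\ge0$, let $f_j$ be a test function on $J_j$, and put $\rho_j=\sigma_j^{-1}\int f_j\dot\nu$. Let $(\varepsilon_j)$ be square summable, with $0<\varepsilon_j\le\kappa_0$ and $\frac12\le\varepsilon_{j+1}/\varepsilon_j\le2$. Then there are a monotone arc on $[0,\infty)$ in $L^2(\mathbb R)$, with $\|x(0)\|=1$ and $\|w(0)\|=\varepsilon_0/\nu(0)$, and unit vectors $\xi_N$ such that*

$$\langle x(b_N),\xi_N\rangle\ge\frac12\exp\Big(\delta\sum_{j<N}\varepsilon_j\rho_j-C_*\sum_{j\ge0}\varepsilon_j^2\Big)\qquad(N\ge1). \tag{23}$$

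*If $\sum\varepsilon_j=\infty$, then $\xi_N\rightharpoonup0$.*

*Proof.* We use parameters $r,\delta,\Gamma,\kappa_0$, chosen in this order. The parameter $\Gamma$ is large and the others are small, with $\kappa_0\le\delta$ and $r\le1$. The constants $c,C$ depend neither on these parameters nor on the sequences $(f_j)$, $(\varepsilon_j)$.

a) *A cone in $L^2(\mathbb R)$.* By dilating and scaling $e^{-1/(1-y^2)}1_{\{|y|<1\}}$, we obtain a smooth, even, log-concave function $g$, supported in some $[-L,L]$, with $\|g\|_2=\|g'\|_2=1$. Put

$$\xi(\tau)=g(\cdot-\tau),\qquad F(a,\tau)=e^a\xi(\tau),\qquad\phi(\tau)=\langle\xi(\tau),\xi(0)\rangle.$$

The vectors $\xi(\tau),\xi'(\tau)$ are orthonormal. Convolution preserves log-concavity [15], so $\phi=g*g$ is log-concave. Since $\phi(0)=1$, $\phi'(0)=0$ and $\phi''(0)=-1$, there is $c_r>0$ with

$$\phi'\le-c_r\phi\quad\text{on }[r/(16A),\infty). \tag{24}$$

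b) *A planar curve.* Put $R_j=\varepsilon_j/\sigma_j$ and $\Delta_j=\log(R_{j+1}/R_j)$. By (21), $\log4\le\Delta_j\le\min(C,\gamma|J_j|)$. With $\omega_j(t)=[f_j]^2_{[b_j,t]}$, define $R$ on $J_j$ by

$$\log\frac{R(t)}{R_j}=\delta\omega_j(t)+\big(\Delta_j-\delta\omega_j(b_{j+1})\big)\frac{t-b_j}{|J_j|}.$$

Then $R$ is continuous, $0\le\dot R\le(\gamma+3\delta)R$, and

$$\int_{J_j}\nu\,dR\ge\frac{\sigma_{j+1}}A(R_{j+1}-R_j)\ge\frac{\varepsilon_j}{4A}.$$

Set $S_j=\sum_{i<j}\varepsilon_i$, $W=16A(L+1)$, $\beta_{-1}=0$, and

$$\beta_j=\varepsilon_j+\sum_{i:\,|S_i-S_j|\le W}\varepsilon_i^2.$$

The $\varepsilon_i$ occurring in this sum add up to at most $2W+1$. Hence

$$\beta_j\le C\kappa_0,\qquad\sum_j\varepsilon_j\beta_j\le C\sum_j\varepsilon_j^2. \tag{25}$$

Let $h^0$ be affine in $\log R$ on each $J_j$, with $h^0(b_j)=\Gamma(\beta_{j-1}+\beta_j)$. For small $\kappa_0$ we have $h^0\le\delta$. On $J_j$ put

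$$h=h^0+\delta R_jf_j/R.$$

The second term will push the arc outward. The first will compensate for the errors caused by turning. By (S3)–(S5), on $J_j$,

$$\Gamma\beta_j\le h\le2\delta,\qquad[h]^2_{[s,t]}\le C\delta\log(R(t)/R(s)). \tag{26}$$

Define the planar curves

$$y=\big(Rh,\,-R\sqrt{1-h^2}\big),\qquad\zeta(t)=(a(t),\tau(t))=-\int_0^t\nu\,dy,$$

and write $\zeta_j=(a_j,\tau_j)=\zeta(b_j)$. We have $\sup_{J_j}|y|+[y]_{J_j}\le CR_j$ and $[R(1-\sqrt{1-h^2})]_{J_j}\le C\delta R_j$. For small $\delta$, (22) therefore gives

$$|\zeta-\zeta_j|\le C\varepsilon_j\ \text{ on }J_j,\qquad\tau_{j+1}-\tau_j\ge\varepsilon_j/(8A). \tag{27}$$

c) *The arc.* Let $\bar\zeta=(\bar a,\bar\tau)$ be affine in $\log R$ on each $J_j$, with $\bar\zeta(b_j)=\zeta_j$. Define

$$\tilde R=e^{\bar a}R,\qquad n=h\,\xi(\bar\tau)-\sqrt{1-h^2}\,\xi'(\bar\tau),$$

$$w=\tilde Rn=DF(\bar\zeta)y,\qquad x(t)=\xi(0)-\int_0^t\nu\,dw.$$

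Then $\|n\|=1$ and $d\log\tilde R=(1+O(\kappa_0))\,d\log R$. So $0\le\frac d{dt}\log\tilde R\le1-\alpha/4$ for small $\delta,\kappa_0$. We shall apply Lemma 5.2 with $\tilde R$ and $1-\alpha/4$ in place of $R$ and $\gamma$. By (26), (27) and (S2)–(S4),

$$[n]^2_{[s,t]}\le C\delta\log(\tilde R(t)/\tilde R(s))\qquad([s,t]\subset J_j\cup J_{j+1}). \tag{28}$$

By (S3), the function $w-DF(\zeta_j)y$ has seminorm at most $Ce^{a_j}\varepsilon_jR_j$ on $J_j$. Using (22), (27) and Taylor's formula, we get, for $t\in J_j$,

$$x(t)-x(b_j)=F(\zeta(t))-F(\zeta_j)+E_j(t),\qquad\|E_j(t)\|\le Ce^{a_j}\varepsilon_j^2.$$

For small $\kappa_0$, both $E_j(t)$ and $n(t)$ are supported in $\Omega_j=[\tau_j-L-1,\tau_j+L+1]$. Summing, we have

$$x(t)=F(\zeta(t))+E(t),\qquad E(t)=\sum_{l<j}E_l(b_{l+1})+E_j(t).$$

If $\Omega_l$ meets $\Omega_j$, then (27) gives $|S_l-S_j|\le W$ and $|a_l-a_j|\le C$. Therefore, for every $t\ge0$ and every unit vector $z$ supported in $\Omega_j$,

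$$|\langle E(t),z\rangle|\le Ce^{a_j}\beta_j. \tag{29}$$

Since $\langle\xi(\bar\tau),n\rangle=h$ and $|\tau-\bar\tau|\le C\varepsilon_j$ on $J_j$, it follows from (26) and (29) that

$$\langle x(s),n(s)\rangle\ge(\Gamma/2-C)\,e^{a_j}\beta_j\qquad(s\in J_j). \tag{30}$$

For large $\Gamma$, this gives $\langle x,w\rangle\ge0$.

d) *Verification of (16).* Let $s<t$, with $s\in J_j$, $t\in J_i$ and $j\le i$. There are three cases.

*Case 1: $i\le j+1$.* For small $\delta$, Lemma 5.2 iii) applies by (22) and (28).

*Case 2: $i\ge j+2$ and $S_i-S_j<r$.* Here $t-s\ge1$, and the oscillation of $n$ on $[s,t]$ is at most $C(\delta+r)$. Apply (22) and Lemma 5.2 ii) on each $[s,t]\cap J_l$. We obtain

$$\Big|\int_s^t\nu\,dG_u\Big|\le C(\delta+r)\sum_{j\le l\le i}e^{a_l}\varepsilon_l,\qquad\int_s^t\nu\,d\tilde R\ge c\sum_{j<l<i}e^{a_l}\varepsilon_l.$$

Consecutive terms are comparable and the second sum is nonempty, so the two sums are comparable. Hence (17) holds for small $r$ and $\delta$.

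*Case 3: $S_i-S_j\ge r$.* By (27), $\vartheta:=\tau(t)-\bar\tau(s)\ge r/(16A)$ for small $\kappa_0$. If $\delta\le\min(c_r,1)/4$, then (24) gives

$$\langle\xi(\tau(t)),n(s)\rangle=h(s)\phi(\vartheta)+\sqrt{1-h(s)^2}\,\phi'(\vartheta)\le0.$$

With (29) and (30), this yields $\langle x(s)-x(t),n(s)\rangle\ge e^{a_j}\beta_j$ for large $\Gamma$.

Next, any $\Omega_l$ with $l\le j$ that meets $\Omega_i$ also meets $\Omega_j$. Hence $|\langle x(s),n(t)\rangle|\le Ce^{a_j}$. Since $\langle x(t),n(t)\rangle\ge0$, the left-hand side of (16) is at least

$$\tilde R(s)\,e^{a_j}\big(\beta_j-Ce^{-\alpha(t-s)/4}\big). \tag{31}$$

Let $P$ be the least integer with $S_{j+P}-S_j\ge r$. Then $P\ge r/\kappa_0$ and $t-s\ge P-1$. By the Cauchy-Schwarz inequality,

$$r^2\le P\sum_{j\le l<j+P}\varepsilon_l^2\le P\beta_j.$$

For small $\kappa_0$, $P$ is so large that $r^2/P\ge Ce^{-\alpha(P-1)/4}$. So (31) is nonnegative.

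We have shown that $(x,w)$ is a monotone arc.

e) *Growth.* By the definition of $\zeta$, and since $h^0$ is monotone on $J_j$,

$$a_{j+1}-a_j=\delta\varepsilon_j\rho_j-\int_{J_j}\nu\,d(Rh^0)\ge\delta\varepsilon_j\rho_j-C\Gamma\varepsilon_j(\beta_{j-1}+\beta_j+\beta_{j+1}).$$

By (25), $a_N\ge\delta\sum_{j<N}\varepsilon_j\rho_j-C_*\sum_j\varepsilon_j^2$, with $C_*=C\Gamma$. Take $\xi_N=\xi(\tau_N)$. For small $\kappa_0$, (29) gives

$$\langle x(b_N),\xi_N\rangle\ge e^{a_N}(1-C\beta_N)\ge\tfrac12e^{a_N},$$

which proves (23). If $\sum\varepsilon_j=\infty$, then $\tau_N\to\infty$ by (27), and so $\xi_N\rightharpoonup0$. $\square$

### 5.4 The exact criterion

We now drop the standing assumption (Bd).

**Theorem 5.6.** *Suppose that $\lambda$ satisfies (E).*

*i) $\lambda$ guarantees weak convergence if and only if (H1) and (H2) hold. If either fails, there is a maximal monotone operator on $\ell^2$ that has a zero and a trajectory with $x$ unbounded.*

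*ii) $\lambda$ guarantees strong convergence if and only if (H1) and (H2) hold and $e^t\lambda(t)$ is bounded.*

*Proof.* Sufficiency in both items is Theorem 4.1.

i) Weakly convergent trajectories are bounded, so it remains to show that (Bd) implies (H1) and (H2). Lemma 5.3 gives (H1). If $\inf\nu>0$, then $\nu$ lies between two positive constants. Lemma 5.4 then gives $\eta([0,\infty))<\infty$, and (H2) follows.

Suppose that all the $t_k$ are finite and that $\sum\eta_k^2=\infty$. Choose $k_0$ with $\sum_{j\ge1}\eta^2_{k_0+mj}=\infty$. Take $f_0=0$ and, for $j\ge1$, test functions $f_j$ on $J_j$ with $\rho_j\ge\frac12\eta_{k_0+mj}$. Then $\sum\rho_j^2=\infty$, and $0\le\rho_j\le K$ by (22). For large $N$, put

$$\kappa=\min\Big(\frac{\kappa_0}K,\frac\delta{4C_*}\Big),\qquad\varepsilon_j=\kappa\max_{i<N}2^{-|i-j|}\rho_i.$$

This sequence is admissible in Proposition 5.5. It satisfies $\varepsilon_j\ge\kappa\rho_j$ for $j<N$, and $\sum_j\varepsilon_j^2\le2\kappa^2\sum_{i<N}\rho_i^2$. We obtain monotone arcs with uniformly bounded initial data and

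$$\|x(b_N)\|\ge\frac12\exp\Big(\frac{\delta\kappa}2\sum_{j<N}\rho_j^2\Big).$$

Letting $N\to\infty$ contradicts Lemma 5.1.

ii) By i), we may assume that (H1), (H2) and (Bd) hold. Suppose that $e^t\lambda(t)$ is unbounded. Apply Proposition 5.5 with $f_j=0$ and $\varepsilon_j=\kappa_0/(j+1)$. The resulting trajectory satisfies $\inf_N\langle x(b_N),\xi_N\rangle>0$, while $\xi_N\rightharpoonup0$. So it does not converge strongly. $\square$

## 6 Examples

### 6.1 Integrable violations of $\dot\lambda\ge-\lambda$

**Corollary 6.1.** *Suppose that $\psi=\max(0,-1-\dot\lambda/\lambda)$ is integrable on $[0,\infty)$. Then (H1) and (H2) hold, and $\lambda$ guarantees weak convergence if and only if $\int_0^\infty\lambda^{-2}=\infty$.*

*Proof.* Since $\dot\nu\le\psi\nu$, (H1) holds with $A=\exp\int_0^\infty\psi$. Test functions are bounded by one, so $\eta_k\le A\int_{I_k}\psi$. Almost every point lies in at most two of the $I_k$, and hence $\sum\eta_k<\infty$. Apply Theorem 4.1 and Proposition 4.2. $\square$

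This corollary contains the theorem of Attouch and Svaiter, since (2) implies both $\psi\in L^1$ and (H3). It also settles their borderline case $-\lambda\le\dot\lambda\le0$, and it allows unbounded parameters such as $\sqrt{1+t}$. Its hypothesis is a one-sided counterpart of the summable step size variation used for splitting methods in [12].

### 6.2 Parameters with $e^t\lambda(t)$ eventually monotone

*If $e^t\lambda(t)$ is eventually monotone, then $\lambda$ guarantees weak convergence if and only if*

$$\inf_te^t\lambda(t)>0\qquad\text{and}\qquad\int_0^\infty\lambda^{-2}=\infty.$$

Indeed, if the infimum is positive, Corollary 6.1 applies. Otherwise $e^t\lambda(t)$ eventually decreases to zero, so (E) holds and (H1) fails.

For example, take $\lambda(t)=(1+t)^pe^{-t}$. For $p>0$, weak convergence is guaranteed and strong convergence is not. For $p=0$, strong convergence is guaranteed. For $p<0$, there are unbounded trajectories.

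### 6.3 Oscillations around the critical parameter

Let $\lambda(t)=e^{-t}/(2+(1+t)^{-p}\sin t)$, with $p>0$. Then $1\le\nu\le3$, so (E) and (H1) hold.

If $p>1/2$, every test function satisfies $\int f\dot\nu=-\int(\nu-2)\dot f\le\|\nu-2\|_{L^2}$. So (H2) holds and strong convergence is guaranteed. For $p\le1$, this is not covered by Corollary 6.1.

If $p\le1/2$, test with a fixed multiple of $\cos t$ on $J=[2\pi l-\pi/2,2\pi l+\pi/2]$, for $l\ge1$. This gives

$$\eta(J)\ge c\int_J(1+t)^{-p}\sin^2t\,dt\ge c\,l^{-p}.$$

By (4), $\eta([s,\infty))=\infty$ for every $s$. So (H2) fails and there are unbounded trajectories, even though $e^t\lambda(t)\to1/2$.

### 6.4 Periodic logarithmic derivative

*If $\dot\lambda/\lambda$ is periodic with negative mean, then $\lambda$ guarantees weak convergence if and only if $\dot\lambda\ge-\lambda$ almost everywhere.*

Sufficiency follows from Corollary 6.1. For the converse, note that (E) holds, so Theorem 5.6 gives (H1) and (H2). We claim that $\eta([s,s+1])/\nu(s)\to0$ as $s\to\infty$. If $\inf\nu>0$, this follows from (5). Otherwise, for $s\in[t_k,t_{k+1}]$, we have $[s,s+1]\subset I_k$ and $\nu(s)\ge\nu_k/(eAB)$, so the ratio is at most $eAB\,\eta_k$.

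The ratio is periodic in $s$, and hence vanishes identically. Thus $\nu$ is nonincreasing. In particular, the second condition in (2) cannot be replaced by its time average, however slow the average exponential decay of $\lambda$.
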